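\documentclass{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq0}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\DP}{\mathrm{DP}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sepn}{sep}
\newenvironment{prf}{\par\noindent{\bf Proof.} }{\hfill$\blacksquare$\par\medskip}

\newtheorem{defn}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{alg}{Algorithm}[section]
\newdefinition{rem}{Remark}[section]
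\newdefinition{exmp}{Example}[section]

\begin{document}

\begin{frontmatter}
\title{A characterization of almost ISS for networks of ISS systems with arbitrarily large decay points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Where the small-gain condition for an interconnection of input-to-state stable (ISS) systems fails, a density propagation inequality may still yield almost ISS. We replace this sufficient condition by a necessary and sufficient one, for any finite number of subsystems. We assume that the origin is locally asymptotically stable and that the gain operator has arbitrarily large decay points at every input level. The densities may depend on several copies of the state driven by a common input. They are required only on open cells computed from the gains, with no overlap. Under the same assumptions, almost ISS is equivalent to a full ISS estimate that holds, for each input, outside a set of initial states of arbitrarily small measure. When densities exist on all cells except the one containing the origin, we obtain an explicit asymptotic bound. From the gains alone one can neither lower this bound nor omit an open part of those cells. An example shows that the assumption on decay points cannot be dropped.
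\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Stability of a nonlinear interconnection is usually derived from properties of its parts. For two input-to-state stable (ISS) systems \cite{Sontag89} with gains $\gamma_{12}$ and $\gamma_{21}$, the small-gain theorem gives ISS of the feedback loop when $\gamma_{12}\circ\gamma_{21}(s)<s$ for all $s>0$ \cite{JTP94,JMW96}; see \cite{DRW10} for networks. A single unstable equilibrium away from the origin rules this condition out. The natural goal is then almost ISS \cite{Angeli04}, which asks for an asymptotic gain estimate for almost every initial state. The standard tool for it is the density propagation inequality of \cite{Rantzer01,Angeli04}.

The two tools were combined in \cite{SAP15} for systems without inputs and one gap in the small-gain condition. Feketa, Stein Shiromoto and Dashkovskiy \cite[Theorem~3.2]{FSD} allow inputs and finitely many gaps. They deduce almost ISS of two interconnected systems from positive densities on regions that cover the gaps and overlap the small-gain regions. They ask how the resulting gain depends on the overlaps, and which regions should be used for more than two subsystems. A sufficient condition for networks, based on given paths along which the gain operator decays, appears in \cite{SFD15}.

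Such conditions are far from necessary, because no positive density exists near an equilibrium with negative divergence; see \cite{Angeli03,AP11}. Angeli and Praly \cite{AP11} avoid this obstruction for gradient-like systems whose unstable equilibria are isolated and exponentially unstable. Converse theorems and operator characterizations are known for systems without inputs \cite{Rantzer02,VM08,LW26}. The Lyapunov characterization in \cite{AE15} allows inputs, but it estimates the distance to a set that includes the unstable invariant sets. Recent computational work on robust almost global stability still uses a common density as a sufficient condition \cite{TK26}.

This leads to our question: which density condition, imposed on which sets, is \emph{equivalent} to almost ISS? We answer it for networks of ISS systems with a locally asymptotically stable origin and arbitrarily large decay points. For two subsystems the last assumption means that $\gamma_{12}\circ\gamma_{21}(s)\le s$ for some arbitrarily large $s$. There may be infinitely many gaps.

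The sets are open \emph{cells} determined by the gains (Theorem~\ref{thm:local}). The condition is the density propagation inequality for $k$ copies of the system driven by the same input, and positive densities with $k=1$ are the ones used in \cite{FSD}. Our main result, Theorem~\ref{thm:main}, states that the condition becomes necessary and sufficient when all $k$ are allowed. It also strengthens the conclusion to an ISS estimate with a $\mathcal{KL}$ transient term, valid outside an input-dependent set of arbitrarily small measure. If the condition holds on all cells except the one containing the origin, Theorem~\ref{thm:gain} gives an explicit asymptotic bound in which no overlap appears. Theorem~\ref{thm:sharp} shows that this bound and the cells are optimal among those determined by the gains. These results answer both questions of \cite{FSD}. The statement in \cite{FSD} also permits an unbounded gap. Example~\ref{ex:unbounded} shows that it fails in that case, even with an integrable density, and Theorem~\ref{thm:gain} provides a substitute for small inputs.

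Several ingredients are borrowed. The iteration that defines the cells is familiar from global small-gain theory \cite{KJ11,KZ21}. Copies of a system with a common input are the $k$-point motions used for stochastic flows \cite{Kunita90}. Lemma~\ref{lem:null} applies the argument of \cite{Rantzer01,Angeli04} to these copies. Lemma~\ref{lem:uniform} is a measure version of the uniformity principle in \cite{SW96}, and its backward error estimate follows the idea of \cite{ISW03}. The supremum and smoothing steps in Lemma~\ref{lem:converse} are standard in converse Lyapunov theory \cite{LSW96}.

\section{Preliminaries and notation}\label{sec:prelim}

For $v,s\in\R^N$ we write $v\le s$ (resp.\ $v\ll s$) if $v_i\le s_i$ (resp.\ $v_i<s_i$) for all $i$. Maxima of vectors are componentwise, and $a_+=\max\{a,0\}$. Lebesgue measure is denoted by $\vol$, and $c_n$ is the volume of the unit ball of $\R^n$. The classes $\cK_\infty$ and $\mathcal{KL}$ have their usual meaning. Every nondecreasing function $\Rp\to\Rp$ that tends to zero at zero has a $\cK_\infty$ majorant.

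We consider $N\ge2$ systems
\begin{equation*}
\Sigma_i:\quad \dot x_i=f_i(x_1,\dots,x_N,u),\qquad x_i\in\R^{n_i},\quad u\in\R^m,
\end{equation*}
and write their interconnection as
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad x\in\R^n,\quad f\in\mathcal C^1,\quad f(0,0)=0.
\end{equation}
Let $\cU_r$ be the set of measurable inputs with $|u|_\infty\le r$. The solution starting at $x$ is $\phi(t,x,u)$, and $\omega(x,u)$ is the set of its limit points as $t\to\infty$. The map $\phi(t,\cdot,u)$ is a $\mathcal C^1$ diffeomorphism between open sets. By Liouville's formula its Jacobian determinant is $\exp\int_0^t\Div f(\phi(\tau,x,u),u(\tau))\,d\tau$. Divergences are always taken in the state variables. For compact $K\subset\R^n$ we define the compact sets
\begin{equation*}
Z_T(K,u)=\{x:\phi(t,x,u)\in K\ \ \forall t\in[0,T]\},\qquad Z_\infty(K,u)=\bigcap_{T>0}Z_T(K,u).
\end{equation*}

Local asymptotic stability refers to $\dot x=f(x,0)$. By the total stability theorem \cite[\S56]{Hahn67}, it implies that for every $\varepsilon>0$ there is $\delta>0$ such that $|\phi(t,x,u)|\le\varepsilon$ whenever $|x|\le\delta$, $u\in\cU_\delta$ and $t\ge0$.

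\begin{defn}
A \emph{gain operator} is a continuous map $\Gamma:\Rp^N\times\Rp\to\Rp^N$, nondecreasing in every argument, such that $\Gamma_i(s,r)$ does not depend on $s_i$, $\Gamma(0,0)=0$, and $\Gamma(0,r)\gg0$ for $r>0$. A vector $s$ is a \emph{decay point of level $r$} if $\Gamma(s,r)\le s$.
\end{defn}

\begin{defn}
Let $V_i:\R^{n_i}\to\Rp$ be locally Lipschitz, positive definite and radially unbounded, and put $V(x)=(V_1(x_1),\dots,V_N(x_N))$. The $V_i$ are \emph{ISS-Lyapunov functions with gain operator $\Gamma$} if there are $\alpha_i\in\cK_\infty$ such that, for all $i$, $u$ and $x$ with $x_i\ne0$,
\begin{equation}\label{eq:lyap}
V_i(x_i)\ge\Gamma_i(V(x),|u|)\ \Rightarrow\ \xi\cdot f_i(x,u)\le-\alpha_i(|x_i|)\quad\forall\xi\in\partial V_i(x_i).
\end{equation}
Here $\partial$ denotes Clarke's generalized gradient \cite{Clarke83}.
\end{defn}

\begin{rem}
The setting of \cite{FSD} is $N=2$ and
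\begin{equation}\label{eq:two}
\Gamma(s,r)=\big(\max\{\gamma_{12}(s_2),\gamma_1(r)\},\ \max\{\gamma_{21}(s_1),\gamma_2(r)\}\big)
\end{equation}
with $\cK_\infty$ gains, where the implication is required for $\nabla V_i$ almost everywhere. This gives \eqref{eq:lyap}. Indeed, $\partial V_i$ is the convex hull of limits of gradients taken outside any given null set \cite[Theorem~2.5.1]{Clarke83}, so \eqref{eq:lyap} holds when its premise is strict. Setting the other state and the input to zero shows that neither $V_i$ has a local minimum away from $0$. A point where the premise is an equality is therefore a limit of points with the same $x_i$ where it is strict, and continuity of $f$ applies.
\end{rem}

\section{Main Results}\label{sec:main}

\begin{assum}[ISS subsystems]\label{as:iss}
The systems $\Sigma_i$ have ISS-Lyapunov functions $V_i$ with a gain operator $\Gamma$.
\end{assum}

\begin{assum}[Large decay points]\label{as:large}
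For all $r>0$ and $v\in\Rp^N$ there is a decay point $s\ge v$ of level $r$.
\end{assum}

For $r\ge0$ and $v\in\Rp^N$ consider the nondecreasing sequence
\begin{equation}\label{eq:iter}
v^0=v,\qquad v^{j+1}=\max\{v^j,\Gamma(v^j,r)\}.
\end{equation}
It is bounded by every decay point $s\ge v$ of level $r$. If it is bounded, its limit $Q_r(v)$ is such a decay point, hence the least one. On its domain $Q_r$ is monotone, and its components are lower semicontinuous as suprema of continuous functions. Let $\bE_r$ be the set of $x$ for which $Q_r(V(x))$ is undefined. Under Assumption~\ref{as:large} every $\bE_r$ is empty.

\begin{defn}
The \emph{cells of level $r\ge0$} are the nonempty sets of the form
\begin{equation*}
\bC_r(p)=\{x\in\R^n:\ V(x)\ll p,\ \ Q_r(V(x))=p\}.
\end{equation*}
If $r>0$ and $Q_r(0)$ is defined, then $\bC_r(Q_r(0))=\{x:V(x)\ll Q_r(0)\}$ is called the \emph{central cell}.
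\end{defn}

\begin{lem}\label{lem:cells}
The cells of a given level are open, bounded and pairwise disjoint, so there are at most countably many. If $\bC_r(p)$ is a cell, then $\Gamma(p,r)=p$.
\end{lem}
\begin{prf}
Boundedness and disjointness are immediate. Let $x\in\bC_r(p)$. For $y$ near $x$ we have $V(y)\ll p$, so $Q_r(V(y))\le p$. Lower semicontinuity gives $Q_r(V(y))\gg V(x)$, and minimality of $p$ then gives $Q_r(V(y))\ge p$. Hence $y\in\bC_r(p)$. If $\Gamma_i(p,r)<p_i$, a small decrease of $p_i$ would produce a smaller decay point above $V(x)$.
\end{prf}

\begin{lem}\label{lem:box}
Let Assumption~\ref{as:iss} hold. Let $s\gg0$ be a decay point of level $r\ge0$, and put $w_s(x)=\max_i(V_i(x_i)-s_i)$. There is $\eta_s>0$ such that the following holds for inputs in $\cU_{r+\eta_s}$. The set $\{V\le s\}$ is forward invariant, and every solution that meets $\{w_s<\eta_s\}$ is bounded and eventually stays in $\{w_s\le-\eta_s\}$.
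\end{lem}
\begin{prf}
We claim that, for some $\eta>0$, one has $\xi\cdot f_i(x,u)\le-\eta$ whenever
\[
|w_s(x)|\le\eta,\quad V_i(x_i)-s_i=w_s(x),\quad \xi\in\partial V_i(x_i),\quad |u|\le r+\eta.
\]
Otherwise let $\eta\to0$. Since $\partial V_i$ is locally bounded and has a closed graph, we obtain $i,x,u$ and $\xi\in\partial V_i(x_i)$ with $V(x)\le s$, $V_i(x_i)=s_i>0$, $|u|\le r$ and $\xi\cdot f_i(x,u)\ge0$. But $s_i\ge\Gamma_i(s,r)\ge\Gamma_i(V(x),|u|)$, which contradicts \eqref{eq:lyap}.

Thus along a solution $\frac{d}{dt}w_s\le-\eta$ at almost every time at which $|w_s|\le\eta$. All assertions follow with $\eta_s=\eta$.
\end{prf}

\begin{thm}\label{thm:local}
Let Assumption~\ref{as:iss} hold, and let $r>0$, $u\in\cU_r$ and $x\notin\bE_r$. Then $\phi(\cdot,x,u)$ is bounded and $\omega(x,u)$ is a compact subset of a single cell of level $r$.
\end{thm}
\begin{prf}
Every decay point of level $r$ is at least $\Gamma(0,r)\gg0$. By Lemma~\ref{lem:box} the solution stays in $\{V\le Q_r(V(x))\}$. Take $y\in\omega(x,u)$ and let $p=Q_r(V(y))$. Since $w_p(y)\le0$, the solution meets $\{w_p<\eta_p\}$. Hence every $y'\in\omega(x,u)$ satisfies $V(y')\ll p$, and so $Q_r(V(y'))\le Q_r(V(y))$. Exchanging $y$ and $y'$ gives equality. Therefore $\omega(x,u)\subset\bC_r(p)$.
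\end{prf}

It remains to decide whether a cell can retain a set of solutions of positive measure. For $X=(x^1,\dots,x^k)\in(\R^n)^k$ put
\[
F(X,u)=\big(f(x^1,u),\dots,f(x^k,u)\big),\qquad \sepn X=\min_{a\ne b}|x^a-x^b|,
\]
with $\sepn X=\infty$ if $k=1$.

\begin{defn}\label{def:density}
Let $\bD\subset\R^n$ be open. A \emph{density of order $k$ and level $r$} on $\bD$ is a function $\rho\in\mathcal C^1(\bD^k,\Rp)$ such that
\begin{equation}\label{eq:dpi}
\Div(\rho F)(X,u)\ge q(X)\qquad\forall X\in\bD^k,\ |u|\le r,
\end{equation}
where $q\ge0$ is continuous and positive almost everywhere on $\{\rho>0\}$. It has \emph{resolution} $\varepsilon>0$ if
\begin{equation*}
\sepn X\ge(\varepsilon/k)^{1/n}\ \Rightarrow\ \rho(X)>0 .
\end{equation*}
The set $\bD$ \emph{satisfies $\DP(r)$} if for every $\varepsilon>0$ it carries a density of level $r$ and resolution $\varepsilon$, of some order.
\end{defn}

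A positive density of order one is the object used in \cite{FSD}. It has every resolution, so this single function establishes $\DP(r)$. Densities of higher order may vanish on configurations that contain close points.

\begin{lem}\label{lem:null}
Let $u\in\cU_r$.
\begin{enumerate}[(a)]
\item If $\bD$ satisfies $\DP(r)$, then the initial states whose solutions eventually stay in a compact subset of $\bD$ form a null set.
\item If $\bD$ carries a positive integrable density of order one and level $r$, then the initial states whose solutions exist and lie in $\bD$ for all $t\ge0$ form a null set.
\end{enumerate}
\end{lem}
\begin{prf}
(a) The set in question is a countable union of preimages, under the maps $\phi(j,\cdot,u)$, of sets $Z_\infty(K,u(j+\cdot))$ with $K\subset\bD$ compact. It suffices to show that $Z=Z_\infty(K,u)$ is null for every such $K$ and every $u\in\cU_r$.

Suppose that $\vol Z>c_n\varepsilon>0$. Let $\rho$ have resolution $\varepsilon$ and order $k$, and put $\delta=(\varepsilon/k)^{1/n}$. The support of the restriction of $\vol$ to $Z$ cannot be covered by $k$ balls of radius $\delta$. Choosing its points one at a time, we find a $k$-tuple $X$ with $\sepn X\ge\delta$ such that every neighborhood of $X$ meets $Z^k$ in positive measure. Since $\rho(X)>0$, the function
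\[
M(t)=\int_{Y_t}\rho\,dX,\qquad Y_t=\phi(t,Z,u)^k\subset K^k,
\]
satisfies $M(0)>0$. Liouville's formula and \eqref{eq:dpi} give
\[
M(t)\ge M(0)+\int_0^t\!\int_{Y_\tau}q\,dX\,d\tau\ge M(0).
\]
The finite measure $\rho\,dX$ on $K^k$ is absolutely continuous with respect to $q\,dX$. Hence there is $c>0$ such that $\int_Yq\ge c$ for every measurable $Y\subset K^k$ with $\int_Y\rho\ge M(0)$. It follows that $M(t)\ge ct$, contradicting $M(t)\le\int_{K^k}\rho$.

(b) Repeat the last argument with $k=1$, with $\bD$ in place of $K$, and with $Z$ equal to the set in the statement.
\end{prf}

The converse takes two steps. The first shows that escape of almost all solutions is automatically uniform in the input. It needs no convexity of $f$ in $u$.

\begin{lem}\label{lem:uniform}
Let $K$ and $K'$ be compact, with $K\subset\interior K'$. If $\vol Z_\infty(K',u)=0$ for every $u\in\cU_r$, then
\[
\lim_{T\to\infty}\ \sup_{u\in\cU_r}\vol Z_T(K,u)=0 .
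\]
\end{lem}
\begin{prf}
Multiply $f$ by a smooth compactly supported function of $x$ equal to one near $K'$. This changes none of the sets in the statement. Now, uniformly in $|u|\le r$, the field $f$ is bounded and $L$-Lipschitz in $x$, and $\Div f$ has a modulus of continuity $\varpi$ in $x$.

Suppose that $\vol Z_j(K,u^j)\ge c>0$ for some inputs $u^j\in\cU_r$, $j\in\mathbb N$. For $l=0,1,\dots$, let $\psi^j_l(t,y)$, $t\in[l,l+1]$, be the solution with input $u^j$ that equals $y$ at time $l+1$. Put
\[
J^j_l(y)=\int_l^{l+1}\Div f(\psi^j_l(t,y),u^j(t))\,dt .
\]
For fixed $l$, the functions $\psi^j_l(t,y)-y$ and $J^j_l(y)$ are uniformly bounded and equicontinuous, and they vanish for $y$ outside a fixed compact set. After passing to a diagonal subsequence, they converge uniformly as $j\to\infty$ for every $l$. Renumbering preserves $\vol Z_j(K,u^j)\ge c$.

Choose $d_l>0$ with
\[
d_0<\operatorname{dist}(K,\R^n\setminus K'),\qquad d_{l+1}\le\tfrac12e^{-L}d_l,\qquad \sum_l\big(d_l+\varpi(d_l)\big)\le1 .
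\]
Choose $j(l)$ so that $|\psi^j_l-\psi_l^{j(l)}|\le d_l/2$ and $|J^j_l-J_l^{j(l)}|\le d_l$ for all $j\ge j(l)$. Define $u\in\cU_r$ by $u=u^{j(l)}$ on $[l,l+1)$.

Fix $T\in\mathbb N$ and $j\ge\max\{T,j(0),\dots,j(T-1)\}$. Consider the diffeomorphism
\[
H=\phi(T,\cdot,u)^{-1}\circ\phi(T,\cdot,u^j).
\]
The solutions $y(t)=\phi(t,z,u^j)$ and $\tilde y(t)=\phi(t,H(z),u)$ agree at time $T$. If $l<T$ and $|y(l+1)-\tilde y(l+1)|\le d_{l+1}$, then Gronwall's inequality gives
\begin{gather*}
|y(t)-\tilde y(t)|\le d_l/2+e^Ld_{l+1}\le d_l\qquad\forall t\in[l,l+1],\\
\big|J^j_l(y(l+1))-J^{j(l)}_l(\tilde y(l+1))\big|\le d_l+\varpi(d_l).
\end{gather*}
By backward induction both estimates hold for all $l<T$. The first shows that $H$ maps $Z_j(K,u^j)$ into $Z_T(K',u)$. Summing the second and using Liouville's formula gives $|\log\det DH|\le1$. Thus $\vol Z_T(K',u)\ge c/e$ for every $T$. Hence $\vol Z_\infty(K',u)\ge c/e$, a contradiction.
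\end{prf}

\begin{lem}\label{lem:converse}
Let $\bD$ be open and $K'$ compact, with $\cl\bD\subset\interior K'$. If $\vol Z_\infty(K',u)=0$ for every $u\in\cU_r$, then $\bD$ satisfies $\DP(r)$. The densities can be taken of the form $\rho=P_+^{\nu}$ with a polynomial $P$ and an integer $\nu\ge2$, and with $q=\rho$.
\end{lem}
\begin{prf}
Cut off $f$ as in the previous proof. For $i=1,2,3$ let $K_i$ be the closed neighborhood of $\cl\bD$ of radius $id$, where $d>0$ is so small that $K_3\subset\interior K'$. Given $\varepsilon>0$, Lemma~\ref{lem:uniform} provides $T$ such that
\[
\vol Z_T(K_3,u)<4^{-n}c_n\varepsilon\qquad\forall u\in\cU_r .
\]
Choose $k\ge2$ so large that $\delta=(\varepsilon/k)^{1/n}\le e^{-LT}d$. In this proof a \emph{motion} is a solution of $\dot Y=F(Y,u)$ with input bounded by $r$.

No motion with $\sepn Y(0)\ge\delta/2$ stays in $K_2^k$ throughout $[0,T]$. Otherwise, by Gronwall's inequality, the open balls of radius $\delta/4$ about its $k$ initial points would lie in $Z_T(K_3,u)$. These balls are disjoint and have total volume $4^{-n}c_n\varepsilon$, which contradicts the choice of $T$.

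Take Lipschitz functions $g,h:\R^{nk}\to[0,1]$ such that $g=1$ on $K_1^k$, $g=0$ outside $K_2^k$, $h=1$ where $\sepn\ge\delta$, and $h=0$ where $\sepn\le\delta/2$. Define
\[
W(X)=\sup\Big\{e^t\,h(Y(-t))\min_{-t\le\tau\le0}g(Y(\tau))\Big\},
\]
where the supremum is over $t\ge0$ and motions $Y$ on $[-t,0]$ with $Y(0)=X$. By the preceding paragraph the terms with $t\ge T$ vanish. For fixed $t\le T$ and a fixed input, the expression in braces is Lipschitz in $X$, with a constant independent of $t$ and of the input. Hence $W$ is bounded and Lipschitz. Taking $t=0$ gives $W\ge h$ on $K_1^k$.

Let $X(\cdot)$ be a motion with constant input starting in $\interior K_1^k$. Appending it to the motions in the supremum gives $W(X(\tau))\ge e^\tau W(X(0))$ for small $\tau>0$. Thus, at every point of $\interior K_1^k$ where $W$ is differentiable,
\[
\nabla W(X)\cdot F(X,u)\ge W(X)\qquad\forall\,|u|\le r .
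\]
Let $W_\theta$ be a mollification of $W$ at a scale $\theta<d$. Since $W$ and $F$ are Lipschitz in $X$, there is a constant $C$ such that $|W_\theta-W|\le C\theta$ and $\nabla W_\theta\cdot F\ge W_\theta-C\theta$ on $(\cl\bD)^k$ for all $|u|\le r$. Take $\theta$ small, and approximate $W_\theta-\frac12$ and its gradient uniformly on this compact set by a polynomial $P$ and its gradient. We obtain
\[
P\ge W-\tfrac34,\qquad \nabla P\cdot F\ge P\qquad\text{on }\bD^k\text{ for all }|u|\le r .
\]
In particular, $P\ge\frac14$ at the points of $\bD^k$ with $\sepn X\ge\delta$. Since $|\Div F|\le knL$, for an integer $\nu\ge knL+2$ the $\mathcal C^1$ function $\rho=P_+^\nu$ satisfies $\Div(\rho F)\ge(\nu-knL)\rho\ge\rho$.
\end{prf}

\begin{assum}[Density propagation in the cells]\label{as:dens}
There is $\sigma\in\cK_\infty$ such that, for every $r>0$ and every cell $\bC$ of level $r$, the set $\bC\cap\{|x|>\sigma(r)\}$ satisfies $\DP(r)$.
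\end{assum}

\begin{defn}[\cite{Angeli04}]
System \eqref{eq:sys} is \emph{almost ISS} if the origin is locally asymptotically stable and there is $\gamma\in\cK_\infty$ such that, for every bounded input $u$,
\begin{equation}\label{eq:aiss}
\limsup_{t\to\infty}|\phi(t,x,u)|\le\gamma(|u|_\infty)\quad\text{for almost every }x\in\R^n .
\end{equation}
\end{defn}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:iss} and~\ref{as:large} hold, and let the origin be locally asymptotically stable. The following statements are equivalent.
\begin{enumerate}[(i)]
\item Assumption~\ref{as:dens} holds.
\item System \eqref{eq:sys} is almost ISS.
\item There are $\tilde\gamma\in\cK_\infty$ and, for each $\varepsilon>0$, a function $\beta_\varepsilon\in\mathcal{KL}$ with the following property. For every bounded input $u$ there is a set $\mathbf N_{\varepsilon,u}$ with $\vol\mathbf N_{\varepsilon,u}\le\varepsilon$ such that
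\begin{equation}\label{eq:kl}
|\phi(t,x,u)|\le\beta_\varepsilon(|x|,t)+\tilde\gamma(|u|_\infty)\qquad\forall t\ge0,\ x\notin\mathbf N_{\varepsilon,u}.
\end{equation}
\end{enumerate}
When they hold, the densities in (i) can be chosen as powers of positive parts of polynomials.
\end{thm}
\begin{prf}
By Assumption~\ref{as:large} and Lemma~\ref{lem:box}, the supremum of $|\phi(t,x,u)|$ over $t\ge0$, $|x|\le a$ and $u\in\cU_a$ is finite for each $a$. By total stability it tends to zero with $a$. Hence there is $\mu\in\cK_\infty$ with
\begin{equation}\label{eq:gs}
|\phi(t,x,u)|\le\mu(\max\{|x|,|u|_\infty\})\qquad\forall t\ge0 .
\end{equation}

\emph{(i)$\Rightarrow$(ii).} Let $r>0$ and $u\in\cU_r$. Suppose that $\liminf_{t\to\infty}|\phi(t,x,u)|>\sigma(r)$. By Theorem~\ref{thm:local} the solution eventually stays in a compact subset of $\bC\cap\{|x|>\sigma(r)\}$ for some cell $\bC$ of level $r$. By Lemmas~\ref{lem:cells} and~\ref{lem:null}, such $x$ form a null set. For all other $x$, apply \eqref{eq:gs} from times along which the lower limit is approached. This gives
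\[
\limsup_{t\to\infty}|\phi(t,x,u)|\le\gamma(r):=\mu(\max\{\sigma(r),r\}).
\]
Take $r=|u|_\infty$ if this number is positive, and let $r\to0$ along a sequence otherwise.

\emph{(ii)$\Rightarrow$(i).} By \eqref{eq:aiss},
\begin{equation}\label{eq:escape}
\vol Z_\infty(K',u)=0\quad\text{for all }u\in\cU_r\text{ and all compact }K'\subset\{|x|>\gamma(r)\}.
\end{equation}
Put $\sigma=2\gamma$. Each set $\bC\cap\{|x|>\sigma(r)\}$ is bounded, so its closure lies in the interior of such a $K'$. Lemma~\ref{lem:converse} gives (i) and the last assertion of the theorem.

\emph{(ii)$\Rightarrow$(iii).} Put $\kappa(r)=\mu(\max\{2\gamma(r),r\})$ and $\tilde\gamma(r)=\kappa(2r)$. For integers $j\le i$ let
\[
K_{ij}=\{x:\ 2\gamma(2^j)\le|x|\le\mu(2^i)\}.
\]
By \eqref{eq:escape} and Lemma~\ref{lem:uniform} there are times $T_{ij}$ such that $\vol Z_{T_{ij}}(K_{ij},u)\le2^{-|i|-|j|}\varepsilon/9$ for all $u\in\cU_{2^j}$. Let $\mathbf N_{\varepsilon,u}$ be the union of these sets over all $j\le i$ with $|u|_\infty\le2^j$. Its measure is at most $\varepsilon$.

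Suppose that $x\notin\mathbf N_{\varepsilon,u}$, $|x|\le2^i$ and $|u|_\infty\le2^j\le2^i$. By \eqref{eq:gs} the norm of the solution never exceeds $\mu(2^i)$, so it is below $2\gamma(2^j)$ at some time in $[0,T_{ij}]$. A second use of \eqref{eq:gs} gives
\begin{equation}\label{eq:after}
|\phi(t,x,u)|\le\kappa(2^j)\qquad\forall t\ge T_{ij}.
\end{equation}

Let $\beta_0(s,t)$ be the supremum of $\big(|\phi(t',x,u)|-\tilde\gamma(|u|_\infty)\big)_+$ over $t'\ge t$, bounded inputs $u$, and $x\notin\mathbf N_{\varepsilon,u}$ with $|x|\le s$. We put $\sup\emptyset=0$. This function is nondecreasing in $s$, nonincreasing in $t$, and at most $\mu(s)$.

It also tends to zero as $t\to\infty$. Given $s\le2^i$ and $\eta>0$, choose $j_0\le i$ with $\kappa(2^{j_0})\le\eta$. Inputs with $|u|_\infty>2^i$ contribute zero, by \eqref{eq:gs}. For any other input take the least $j\ge j_0$ with $|u|_\infty\le2^j$. Then $j\le i$ and $\kappa(2^j)\le\max\{\eta,\tilde\gamma(|u|_\infty)\}$. By \eqref{eq:after}, $\beta_0(s,t)\le\eta$ for $t\ge\max_{j_0\le j\le i}T_{ij}$. Consequently
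\[
\beta_\varepsilon(s,t)=se^{-t}+\frac1s\int_s^{2s}\!\int_{t-1}^{t}\beta_0(a,\tau_+)\,d\tau\,da,\qquad\beta_\varepsilon(0,t)=0,
\]
is a $\mathcal{KL}$ majorant of $\beta_0$. This proves \eqref{eq:kl}.

\emph{(iii)$\Rightarrow$(ii).} For a given input, the set on which \eqref{eq:aiss} fails with $\gamma=\tilde\gamma$ has measure at most $\varepsilon$ for every $\varepsilon>0$.
\end{prf}

Under two further conditions on the gains, a strict inequality of order one need only be checked for $u=0$. The first condition holds for maxima or sums of $\cK_\infty$ gains on a strongly connected graph.

\begin{cor}\label{cor:unforced}
In the setting of Theorem~\ref{thm:main}, suppose that $Q_0(v)\gg0$ for $v\ne0$, and that the fixed points of $\Gamma(\cdot,r)$ form a bounded set for each $r>0$. If every cell of level $0$ carries a positive $\mathcal C^1$ function $\rho$ with $\Div(\rho f)(x,0)>0$, then (i)--(iii) hold.
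\end{cor}
\begin{prf}
By Lemma~\ref{lem:cells} and Theorem~\ref{thm:local}, all sets $\omega(x,u)$ with $u\in\cU_r$ lie in a ball $\{|x|\le R(r)\}$. Thus the nondecreasing function
\[
\sigma_0(r)=\sup_{u\in\cU_r}\ \operatorname*{ess\,sup}_{x}\ \liminf_{t\to\infty}|\phi(t,x,u)|
\]
is finite. By \eqref{eq:gs}, statement (ii) follows once we show that $\sigma_0(r)\to0$ as $r\to0$.

Fix $a>0$ and let $K=\{a\le|x|\le R(1)\}$. By monotonicity and lower semicontinuity of $Q_0$, the closure of $Q_0(V(K))$ is a compact set of decay points $s\gg0$ of level $0$. Cover it by finitely many cubes $\{p:\max_i|p_i-s_i|<\eta_s\}$ centered at its points, and let $\mathcal S$ be the set of centers. Consider the compact set
\[
K^*=\{y\in K:\ |w_s(y)|\ge\eta_s\ \ \forall s\in\mathcal S\}.
\]
Let $y\in K^*$, and let $p=Q_0(V(y))$ lie in the cube with center $s$. Then $w_s(y)<\eta_s$, hence $w_s(y)\le-\eta_s$, and so $V(y)\ll p$. Thus $K^*$ lies in the union of the cells of level $0$. By continuity, $\rho$ is a positive density of level $r$ on a neighborhood of $K^*$ for all small $r>0$.

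Take such an $r$ with $r\le1$ and $r\le\eta_s$ for all $s\in\mathcal S$. If $u\in\cU_r$ and $\liminf|\phi(t,x,u)|\ge a$, then $\omega(x,u)\subset K$, and Lemma~\ref{lem:box} gives $\omega(x,u)\subset K^*$. Lemma~\ref{lem:null} now yields $\sigma_0(r)\le a$.
\end{prf}

The next result identifies the gain. It concerns one input level and needs neither Assumption~\ref{as:large} nor local stability.

\begin{thm}\label{thm:gain}
Let Assumption~\ref{as:iss} hold, and let $r>0$ be such that $p=Q_r(0)$ is defined. If $\bE_r\ne\emptyset$, assume also that \eqref{eq:sys} is forward complete and that $\bE_r$ lies in an open set carrying a positive integrable density of order one and level $r$. Then every noncentral cell of level $r$ satisfies $\DP(r)$ if and only if, for every $u\in\cU_r$ and almost every $x$,
\begin{equation}\label{eq:gain}
\limsup_{t\to\infty}V_i(\phi_i(t,x,u))<p_i,\qquad i=1,\dots,N .
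\end{equation}
\end{thm}
\begin{prf}
Suppose that the noncentral cells satisfy $\DP(r)$. By Lemma~\ref{lem:null}(b), almost every solution meets the complement of $\bE_r$. By Theorem~\ref{thm:local} it is then bounded, and its limit set is a compact subset of one cell. By Lemma~\ref{lem:null}(a) this is the central cell for almost every $x$, which gives \eqref{eq:gain}.

Conversely, \eqref{eq:gain} and Lemma~\ref{lem:box} imply that almost every solution eventually stays in $\{w_p\le-\eta_p\}$. A noncentral cell is a bounded subset of $\{w_p\ge0\}$, so its closure has a compact neighborhood $K'\subset\{w_p>-\eta_p\}$. Lemma~\ref{lem:converse} applies.
\end{prf}

We now show that the gains contain no further information of this kind.

\begin{thm}\label{thm:sharp}
Let $\Gamma$ be any gain operator, let $n_1\ge2$, and let $V_i(x_i)=|x_i|$. Let $\mathbf O$ be a nonempty open subset of a cell of level $r\ge0$. There are a smooth $f$ and a compact set $S\subset\mathbf O$ such that:
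\begin{enumerate}[(a)]
\item Assumption~\ref{as:iss} holds with these $V_i$ and $\Gamma$, and $f(x,u)=-x$ for $x$ outside a compact subset of $\R^n\setminus\{0\}$;
\item $\R^n\setminus(S\cup\{0\})$ carries a positive density of order one that is valid for every level and integrable at infinity;
\item for a constant input of norm $r$, all solutions from a nonempty open set converge to a periodic orbit that meets $\mathbf O$.
\end{enumerate}
\end{thm}
\begin{prf}
Pick $x^*\in\mathbf O$ with all $x^*_i\ne0$, and put $v=V(x^*)$. Then $0\ll v\ll Q_r(v)$. After orthogonal changes of coordinates in the subsystems, $x_i^*=(v_i,0,\dots,0)$.

\emph{Step 1: a closed curve allowed by the gains.} Consider
\[
v^0=v,\qquad v^{j+1}=\lambda\max\{v^j,\Gamma(\lambda v^j,r)\}.
\]
For $\lambda=1$ this is \eqref{eq:iter}, so $v^J\gg v$ for some $J$. Fix $\lambda\in(0,1)$ so close to one that this remains true. Form the closed polygon $v^0,\dots,v^J,v^0$ in the open positive orthant. On its last edge every coordinate strictly decreases. Each point $s$ of an edge $[v^j,v^{j+1}]$ satisfies $s\ge\lambda v^j$. If $v_i^{j+1}\ge v_i^j$, then on that whole edge
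\[
s_i\le v_i^{j+1}=\lambda\Gamma_i(\lambda v^j,r)<\Gamma_i(s,r).
\]
Parametrize the polygon piecewise linearly with period $2\pi$, starting at $v$, and mollify it. The $i$th derivative of the mollified curve can be nonnegative only near edges on which the last strict inequality holds. For a narrow mollifier we therefore obtain a smooth periodic curve $c\gg0$, with $c(0)$ as close to $v$ as we wish, such that
\begin{equation}\label{eq:loop}
c_i(\theta)\ge\Gamma_i(c(\theta),r)\ \Rightarrow\ c_i'(\theta)<0 .
\end{equation}

\emph{Step 2: the vector field.} Define a closed curve $z$ in $\R^n$ by
\[
z_1(\theta)=c_1(\theta)(\cos\theta,\sin\theta,0,\dots,0),\qquad z_i(\theta)=(c_i(\theta),0,\dots,0)\quad(i\ge2).
\]
We may assume that $z(0)\in\mathbf O$. Let $(R,\theta)$ be polar coordinates for the first two components of $x_1$. Let $y\in\R^{n-1}$ collect the deviations of $R$ and of the remaining components of $x$ from their values at $z(\theta)$. Then $(\theta,y)$ are coordinates near the curve. Let $G$ be the field $\dot\theta=1$, $\dot y=-y$, and fix $u^*$ with $|u^*|=r$.

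On the curve, the derivative of $|x_i|$ along $G$ is $c_i'(\theta)$. By \eqref{eq:loop} and compactness, for every sufficiently small $a\in(0,1)$ this derivative is at most $-a|x_i|$ whenever
\[
|y|\le a,\qquad |u-u^*|\le a,\qquad |x_i|\ge\Gamma_i(V(x),|u|).
\]
Take $a$ so small that also $S=\{|y|\le a,\ |\theta|\le a\}\subset\mathbf O$. Let $\chi(x,u)\in[0,1]$ be smooth, supported in $\{|y|<a,\ |u-u^*|<a\}$, and equal to one for $u=u^*$ and small $y$. Then $f=-(1-\chi)x+\chi G$ satisfies (a), with $\alpha_i(s)=as$, and (c).

\emph{Step 3: the density.} Take a smooth $2\pi$-periodic function $\psi$ with $\psi'=1$ for $a\le|\theta|\le\pi$. Multiplying $\psi(\theta)$ by a cut-off function of $R/|x|$ gives a smooth function $\Psi$ on $\R^n\setminus\{0\}$ that is homogeneous of degree zero and equals $\psi(\theta)$ near the tube $\{|y|\le a\}$. Put $\Phi=\Lambda\Psi-\log|x|$. Its derivative along the field $-x$ equals one. For large $\Lambda$, its derivative along $G$ is at least one on the tube outside $S$. Hence $\nabla\Phi\cdot f\ge1$ outside $S\cup\{0\}$ for every $u$. Since $\Div f$ is bounded, $\rho=e^{\nu\Phi}$ satisfies $\Div(\rho f)\ge\rho$ there for large $\nu$. It is integrable at infinity when $\nu>n$.
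\end{prf}

\begin{rem}
For $r=0$, Theorem~\ref{thm:sharp} shows that Corollary~\ref{cor:unforced} fails if any open part of a cell is exempted from the density inequality. For a noncentral cell of level $r>0$, it shows the same for Theorem~\ref{thm:gain}. Finally, let $\mathbf O$ be a part of the central cell on which $V$ is close to $Q_r(0)$. Then all noncentral cells satisfy $\DP(r)$, so no component of the bound \eqref{eq:gain} can be lowered.
\end{rem}

\section{Algorithm to find the cells}\label{sec:alg}

The cells are found without constructing a path of decay points.

\begin{alg}
Input: a state $x$ and a level $r\ge0$.
\begin{enumerate}[{Step} 1.]
\item Run the iteration \eqref{eq:iter} from $v^0=V(x)$.
\item If it is unbounded, then $x\in\bE_r$. Otherwise let $p$ be its limit.
\item If $V(x)\ll p$, then $x\in\bC_r(p)$. Otherwise $x$ belongs to no cell of level $r$.
\end{enumerate}
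\end{alg}

Like the algorithm in \cite{FSD}, this procedure involves a limit. Under Assumption~\ref{as:large}, however, membership in a cell is confirmed after finitely many iterations, as soon as $v^j\gg V(x)$. For two subsystems the outcome is explicit.

\begin{prop}\label{prop:two}
Let $\Gamma$ be given by \eqref{eq:two}. Put $g=\gamma_{12}\circ\gamma_{21}$ and
\[
U(x)=\max\{V_1(x_1),\gamma_{21}^{-1}(V_2(x_2))\}.
\]
Assumption~\ref{as:large} holds if and only if $g(s)\le s$ for some arbitrarily large $s$.

Given $r\ge0$, suppose that some $s\ge\max\{\gamma_1(r),\gamma_{21}^{-1}(\gamma_2(r))\}$ satisfies $g(s)\le s$, and let $b_r$ be the least such $s$. For $r>0$ the central cell lies in $\{U<b_r\}$. The noncentral cells of level $r\ge0$ are exactly the shells $\{a<U<b\}$, where $(a,b)$ is a bounded connected component of $\{s:g(s)>s\}$ with $a\ge b_r$.
\end{prop}
\begin{prf}
Replace the coordinate $s_2$ by $\gamma_{21}^{-1}(s_2)$, and put $e=(\gamma_1(r),\gamma_{21}^{-1}(\gamma_2(r)))$. The decay points are then the vectors $s\ge e$ with $g(s_2)\le s_1\le s_2$. This proves the first assertion. It also gives
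\[
Q_r(v)=\big(\max\{v_1,e_1,g(b)\},\,b\big)\le(b,b),
\]
where $b$ is the least number with $b\ge\max\{v_1,v_2,e_1,e_2\}$ and $g(b)\le b$, if there is one.

Let $w=\max\{v_1,v_2\}$. If $w\le b_r$, then $b=b_r$, and $v\ll Q_r(v)$ forces $Q_r(v)=Q_r(0)$ and $w<b_r$. If $w>b_r$, then $v\ll Q_r(v)$ forces $w<b$, that is, $g(w)>w$. Conversely, if $b_r<w<b$, then $b$ is the right endpoint of the component containing $w$. Hence $g(b)=b$ and $Q_r(v)=(b,b)\gg v$.
\end{prf}

\begin{rem}\label{rem:source}
We can now compare with \cite[Theorem~3.2]{FSD}. There $g(s)<s$ on intervals $(\underline M_k,\overline M_k)$, $k=1,\dots,\ell$, and we set $\overline M_0=0$. We read its hypothesis as saying that the densities are $\mathcal C^1$ and that their domains cover the gap regions except possibly the origin. We also assume local asymptotic stability, which is part of its conclusion.

Let $\overline M_\ell=\infty$, so that Assumption~\ref{as:large} holds. Each shell lies in a set $\{\overline M_{k-1}<U<\underline M_k\}$, which is interior to the gap region $\mathbf A_k\setminus\mathbf B_{k-1}$ of \cite{FSD}. Choose $\sigma$ so that the finitely many density inequalities assumed there hold for $|x|>\sigma(r)$ and $|u|\le r$. If $b_r\to0$ as $r\to0$, enlarge $\sigma$ so that each central cell lies in $\{|x|\le\sigma(r)\}$. Otherwise $\{g(s)>s\}$ has a component $(0,b)$, and for small $r$ the central cell without the origin lies in the corresponding shell. It then suffices to enlarge $\sigma$ for the remaining $r$. In both cases Assumption~\ref{as:dens} holds with densities of order one, and no overlap has been used.

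If $\underline M_1=0$, Theorem~\ref{thm:gain} applies for all small $r$, with
\[
p=\big(\max\{\gamma_1(r),\gamma_{12}(\gamma_2(r))\},\ \max\{\gamma_2(r),\gamma_{21}(\gamma_1(r))\}\big).
\]
This bound is independent of the densities and of the overlaps. It remains valid for small $r$ when $\overline M_\ell<\infty$, provided that the system is forward complete and the density on the unbounded gap is integrable.
\end{rem}

\section{Examples}\label{sec:ex}

The first two examples use the same planar system. In polar coordinates $(R,\theta)$, let $h(\theta)$ be smooth and supported in the open sector $\{x_1/2<x_2<2x_1\}$, with $h(\pi/4)=0$ and $h'(\pi/4)=2$. Let $\chi(R)$ be smooth and zero for $R\le1$. Let $f_0$ be the field
\[
\dot R=R\big(-1+\chi(R)h'(\theta)\big),\qquad\dot\theta=\big(\chi(R)-R\chi'(R)\big)h(\theta),
\]
and put $f(x,u)=f_0(x)+u$ with $u\in\R^2$. For $\rho=R^{-3}$, direct computation gives
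\begin{equation}\label{eq:exdens}
\Div(\rho f_0)=\rho,\qquad \Div(\rho f)\ge\rho/2\quad\text{if }R\ge6|u| .
\end{equation}
Wherever $f_0(x)\ne-x$, we have $|x_j|>1/3$ and $|x_i|<2|x_j|$ for $\{i,j\}=\{1,2\}$. Hence $V_i=|x_i|$ are ISS-Lyapunov functions with $\gamma_i(r)=2r$ and $\gamma_{12}=\gamma_{21}=\bar\gamma$, for any $\bar\gamma\in\cK_\infty$ such that $\bar\gamma(s)\ge2s$ whenever $1/3\le s\le\sup\operatorname{supp}\chi$.

\begin{exmp}[An unbounded gap]\label{ex:unbounded}
Let $\chi=1$ for $R\ge2$, and let $\bar\gamma(s)=6s^2$. The small-gain condition holds on $(0,1/6)$. By \eqref{eq:exdens}, all hypotheses of \cite[Theorem~3.2]{FSD} hold with $\ell=1$ and both density domains equal to $\R^2\setminus\{0\}$. Moreover, the origin is locally exponentially stable, the system is forward complete, and $\rho$ is integrable at infinity. We show that the system is not almost ISS.

Theorem~\ref{thm:gain} applies for $0<r\le1/36$, with $p=(2r,2r)$ and no noncentral cells. Thus almost every unforced solution enters the unit disc and converges to zero. On the other hand, the ray $\{\theta=\pi/4,\ R\ge2\}$ is an unforced trajectory with $\dot R=R$. Given $M>0$, we can therefore choose $y$ with $|y|\le3$ whose unforced solution exceeds $M$ in norm and then converges to zero.

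The input $u(t)=y-f_0(ty)$, $0\le t\le1$, steers the origin to $y$. It is bounded by a constant $r_0$ independent of $M$. Continue it by zero. By continuity there is a ball $B$ about the origin whose solutions all exceed $M$ in norm and, at a later common time, lie in the unit disc. There $\dot x=-x$, so at some time $T$ they all lie in $B$ again. Repeating the input with period $T$ gives $\limsup|\phi(t,x,u)|\ge M$ for all $x\in B$. No finite value $\gamma(r_0)$ satisfies \eqref{eq:aiss}. Thus Assumption~\ref{as:large} can be neither dropped from Theorem~\ref{thm:main} nor replaced by an integrable density at infinity.
\end{exmp}

\begin{exmp}[Higher orders are needed]\label{ex:order}
Let $\chi$ be supported in $[1,3]$ with $\chi(2)=1/2$, and let $\bar\gamma(s)=\min\{6s^2,4\sqrt s\}$. The only cell of level $0$ is $\{1/6<\max_iV_i<16\}$. By \eqref{eq:exdens} and Corollary~\ref{cor:unforced} the system is almost ISS. It has the equilibrium $\bar x=(\sqrt2,\sqrt2)$, and $\Div f_0(\bar x)=1$.

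Add the decoupled state $\dot z=-2z$ to $\Sigma_1$, and take $V_1=\max\{|x_1|,|z|\}$. The gains are unchanged and the system remains almost ISS. By Theorem~\ref{thm:main} it satisfies Assumption~\ref{as:dens}.

Let $\rho$ be any density of order $k$ on a neighborhood of a segment $I=\{\bar x\}\times[-a,a]$. For $u=0$ the set $I^k$ is forward invariant, and $\Div F=-k$ on it. Hence $\dot\rho\ge k\rho$ along solutions in $I^k$. Since $\rho$ is bounded there, it vanishes on $I^k$. In particular, no positive density of order one exists near $(\bar x,0)$. Further, $I$ contains $k$ points with separation at least $2a/k$, so resolution $\varepsilon$ requires $k^2>8a^3/\varepsilon$. Theorem~\ref{thm:main} would therefore be false with any fixed bound on the order in Definition~\ref{def:density}.
\end{exmp}

\begin{exmp}[Explicit densities near a saddle]
Let $\bar x$ be an unforced equilibrium of \eqref{eq:sys} at which $A=\partial_xf(\bar x,0)$ has an eigenvalue with positive real part, as in \cite{AP11}. We use the classical indefinite quadratic form from Lyapunov's instability theorem. Choose $c>0$ smaller than this real part and different from the real parts of all eigenvalues. Lyapunov equations on the stable and unstable subspaces of $A-cI$ give a quadratic form $S$ such that $S(z_0)>0$ for some $z_0$ and $\nabla S(z)\cdot Az\ge2cS(z)+|z|^2$. On a small ball $\bD$ about $\bar x$, and for $|u|\le r$ with $r$ small, it follows that
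\[
\nabla S(x-y)\cdot\big(f(x,u)-f(y,u)\big)\ge2cS(x-y).
\]
Thus, for each $k\ge2$ and large $\nu$,
\[
\rho(X)=\sum_{a<b}S(x^a-x^b)_+^{\nu}
\]
satisfies \eqref{eq:dpi} with $q=\rho$. If $\rho(X)=0$, all differences $x^a-x^b$ lie in $\{S\le0\}$. Orthogonal projection along $z_0$ shortens such vectors by at most a fixed factor. A volume count in dimension $n-1$ then gives $\sepn X\le Ck^{-1/(n-1)}$, which is less than $(\varepsilon/k)^{1/n}$ for large $k$. Hence $\bD$ satisfies $\DP(r)$, whatever the sign of the divergence.
\end{exmp}

\section{Concluding remarks and open problems}

For networks of ISS systems with a locally asymptotically stable origin and arbitrarily large decay points, almost ISS is equivalent to density propagation for finitely many copies of the state on the cells of the gain operator. It is also equivalent to an ISS estimate outside input-dependent sets of arbitrarily small measure. The density regions need not overlap the small-gain regions.

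In general the criterion involves a sequence of densities, and the converse proof gives no a priori bound on their orders or polynomial degrees. Such bounds would be useful for computation. It also remains open which condition should replace Assumption~\ref{as:large} for large inputs when a gap is unbounded. By Example~\ref{ex:unbounded}, an integrable density alone is not enough.

\begin{thebibliography}{99}

\bibitem{Angeli03} D. Angeli, Some remarks on density functions for dual Lyapunov methods, in: Proc. 42nd IEEE Conference on Decision and Control, 2003.

\bibitem{Angeli04} D. Angeli, An almost global notion of input-to-state stability, IEEE Trans. Automat. Control 49 (2004) 866--874.

\bibitem{AE15} D. Angeli, D. Efimov, Characterizations of input-to-state stability for systems with multiple invariant sets, IEEE Trans. Automat. Control 60 (2015) 3242--3256.

\bibitem{AP11} D. Angeli, L. Praly, Stability robustness in the presence of exponentially unstable isolated equilibria, IEEE Trans. Automat. Control 56 (2011) 1582--1592.

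\bibitem{Clarke83} F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.

\bibitem{DRW10} S. Dashkovskiy, B.S. R\"uffer, F.R. Wirth, Small gain theorems for large scale systems and construction of ISS Lyapunov functions, SIAM J. Control Optim. 48 (2010) 4089--4118.

\bibitem{FSD} P. Feketa, H. Stein Shiromoto, S. Dashkovskiy, Almost ISS property for feedback connected systems, arXiv:1610.02323, 2016.

\bibitem{Hahn67} W. Hahn, Stability of Motion, Springer, 1967.

\bibitem{ISW03} B. Ingalls, E.D. Sontag, Y. Wang, An infinite-time relaxation theorem for differential inclusions, Proc. Amer. Math. Soc. 131 (2003) 487--499.

\bibitem{JMW96} Z.-P. Jiang, I.M.Y. Mareels, Y. Wang, A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems, Automatica 32 (1996) 1211--1215.

\bibitem{JTP94} Z.-P. Jiang, A.R. Teel, L. Praly, Small-gain theorem for ISS systems and applications, Math. Control Signals Systems 7 (1994) 95--120.

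\bibitem{KJ11} I. Karafyllis, Z.-P. Jiang, A vector small-gain theorem for general non-linear control systems, IMA J. Math. Control Inform. 28 (2011) 309--344.

\bibitem{KZ21} C. Kawan, M. Zamani, A small-gain theory for infinite networks via infinite-dimensional gain operators, arXiv:2112.05809, 2021.

\bibitem{Kunita90} H. Kunita, Stochastic Flows and Stochastic Differential Equations, Cambridge University Press, 1990.

\bibitem{LSW96} Y. Lin, E.D. Sontag, Y. Wang, A smooth converse Lyapunov theorem for robust stability, SIAM J. Control Optim. 34 (1996) 124--160.

\bibitem{LW26} P. Lorenzetti, G. Weiss, The strong stability of the Perron--Frobenius semigroup and almost global attractivity, arXiv:2607.07331, 2026.

\bibitem{Rantzer01} A. Rantzer, A dual to Lyapunov's stability theorem, Systems Control Lett. 42 (2001) 161--168.

\bibitem{Rantzer02} A. Rantzer, A converse theorem for density functions, in: Proc. 41st IEEE Conference on Decision and Control, 2002.

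\bibitem{Sontag89} E.D. Sontag, Smooth stabilization implies coprime factorization, IEEE Trans. Automat. Control 34 (1989) 435--443.

\bibitem{SW96} E.D. Sontag, Y. Wang, New characterizations of input-to-state stability, IEEE Trans. Automat. Control 41 (1996) 1283--1294.

\bibitem{SAP15} H. Stein Shiromoto, V. Andrieu, C. Prieur, A region-dependent gain condition for asymptotic stability, Automatica 52 (2015) 309--316.

\bibitem{SFD15} H. Stein Shiromoto, P. Feketa, S. Dashkovskiy, A combination of small-gain and density propagation inequalities for stability analysis of networked systems, arXiv:1508.06018, 2015.

\bibitem{TK26} S. Tripathi, \"O. Karabacak, Construction of Lyapunov density for nonautonomous dynamical systems on hypertorus, arXiv:2606.26846, 2026.

\bibitem{VM08} U. Vaidya, P.G. Mehta, Lyapunov measure for almost everywhere stability, IEEE Trans. Automat. Control 53 (2008) 307--323.

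\end{thebibliography}

\end{document}
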